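# Closed-form maximum likelihood estimation of oncogenetic network models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In an oncogenetic tree model, the observed genetic aberrations are the leaves of a tree whose inner nodes are hidden precursor events. For a binary tree, the maximum likelihood parameters are rational functions of the data, provided that they lie in the admissible range. We determine which networks retain this property when pathways may converge, in the sense that an event can require several precursors. As in the tree model, every aberration is a leaf with its own unknown probability. We prove that a rational estimator exists if and only if the network satisfies three combinatorial conditions, which can be checked in polynomial time. For these networks we give the estimator and an exact test of fit. We also determine all exponential families of strictly positive distributions that are closed under independent false negative errors. They are the network models satisfying the first condition, with parameters allowed to exceed one.

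*Keywords:* Chordal graph; Hidden variables; Maximum likelihood; Oncogenesis.

## 1. INTRODUCTION

Probabilistic models of tumour progression describe how genetic aberrations depend on each other. The path model of Fearon and Vogelstein (1990) was generalized by Desper *et al.* (1999) to branching trees, and by Desper *et al.* (2000) to trees whose inner nodes are hidden events. Hidden variables usually make maximum likelihood estimation difficult. Nevertheless, von Heydebreck *et al.* (2004) obtained the estimator for a binary tree in closed form, and noted that false negative errors lead to no new distributions. They attributed the closed form to the role of hidden events as necessary precursors. They also pointed out that trees cannot describe converging pathways, and discussed the use of a wider family of models. This raises the question of how far their closed form extends.

Two families of progression models are known to have such estimators. The first consists of the binary trees just mentioned. These had also been studied as models of packet loss by Cáceres *et al.* (1999), and Deng *et al.* (2016) treat measurements from several overlapping trees. The second consists of the conjunctive Bayesian networks of Beerenwinkel *et al.* (2007), in which pathways converge but all events are observed without error. When errors are added to these networks, they are fitted iteratively (Gerstung *et al.*, 2009).

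Models with a rational maximum likelihood estimator admit a general algebraic parametrization (Huh, 2014; Duarte *et al.*, 2021), but this does not say which members of a given class have one. Combinatorial answers are known for undirected graphical models (Geiger *et al.*, 2006) and quasi-independence models (Coons and Sullivant, 2021). Both classes are log-linear, whereas networks with hidden events in general are not.

In this article, we give the answer for all conjunctive networks with hidden inner nodes and observed leaves, each node having its own unknown probability (Theorem 3.1). Necessary precursors alone turn out not to suffice, but the class with a closed form is considerably larger than that of binary trees. We also show that networks account for every strictly positive exponential family that is closed under independent false negatives (Theorem 3.4). The estimator is obtained by a reduction to random independent sets in a chordal graph, for which explicit formulas are known (Van Houdt, 2017; see also Radchenko and Rodriguez Villegas, 2021). The main work lies in excluding all other networks.

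## 2. THE MODEL

Let $L=\{1,\dots,n\}$ be a set of aberrations. An *oncogenetic network* is a finite directed acyclic graph whose sinks are the elements of $L$. All other nodes are hidden events. Each node $v$ has a trial that succeeds with probability $p_v$, independently of the other trials. The event at $v$ occurs if its trial succeeds and the events at all its parents have occurred. The tree model is the case in which no node has two parents; we omit the root representing the normal cell.

The *cluster* of a node is the set of aberrations that can be reached from it. We record a tumour by the set $Z\subseteq L$ of aberrations that are **absent**. Then $Z$ is the union of the clusters of the nodes whose trials failed. Nodes with the same cluster act only through the product of their probabilities, and we merge them. A network is thus described by its family $\mathcal F$ of clusters, with one parameter $p_S$ for each $S\in\mathcal F$.

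The family $\mathcal F$ contains all singletons, and every family of non-empty subsets of $L$ that contains the singletons arises from a network. We write $M_{\mathcal F}$ for the set of distributions of $Z$ with $p\in(0,1)^{\mathcal F}$. Under these distributions, every profile has positive probability.

For $A\subseteq L$, we have

$$P(Z\subseteq A)=\prod_{S\in\mathcal F,\ S\not\subseteq A}p_S. \tag{2.1}$$

Write $P(A)=P(Z=A)$ and $y_S=(1-p_S)/p_S$. Summing over the possible sets of failed trials gives

$$W(A):=\frac{P(A)}{P(\emptyset)}=\sum_{\mathcal C\subseteq\mathcal F,\ \bigcup\mathcal C=A}\ \prod_{S\in\mathcal C}y_S, \tag{2.2}$$

and (2.1) becomes

$$\sum_{B\subseteq A}W(B)=\prod_{S\in\mathcal F,\ S\subseteq A}p_S^{-1}. \tag{2.3}$$

Put $p_S=1$ for $S\notin\mathcal F$. Applying (2.3) to sets of increasing size expresses each $p_S$ as a rational function of the distribution. In particular, a distribution in $M_{\mathcal F}$ determines both $\mathcal F$ and $p$.

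Even for trees, the formulas for the estimator can return values above one. We therefore also use the *extended model* $M^+_{\mathcal F}$, which consists of the strictly positive distributions satisfying (2.1) for some $p\in(0,\infty)^{\mathcal F}$. Equations (2.2) and (2.3) are algebraic consequences of (2.1) and remain valid there.

A false negative error of rate $\varepsilon$ for aberration $i$ adds $i$ to $Z$ with probability $\varepsilon$, independently of everything else. This multiplies $p_{\{i\}}$ by $1-\varepsilon$. Hence both $M_{\mathcal F}$ and $M^+_{\mathcal F}$ are closed under such errors for $0\le\varepsilon<1$.

## 3. MAXIMUM LIKELIHOOD ESTIMATION

Suppose that $N$ independent tumours are observed, of which $u_A$ have $Z=A$. The log-likelihood is

$$\ell_u(p)=\sum_{A\subseteq L}u_A\log P(A).$$

We say that $\mathcal F$ *has a closed form* if there is a rational map $\Psi$ such that $\Psi(u)$ lies in $(0,1)^{\mathcal F}$ and maximizes $\ell_u$ for a Zariski dense set of data vectors $u$. A set is Zariski dense if no non-zero polynomial vanishes on it.

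This requirement is weak, so that its failure has strong consequences. If $u/N$ is close to a distribution in $M_{\mathcal F}$, then compactness and identifiability show that all maximizers over $[0,1]^{\mathcal F}$ are interior. The integer vectors $u$ with this property are Zariski dense, and so is one part of any finite partition of them. Thus, if $\mathcal F$ has no closed form, its estimator cannot be given by finitely many rational formulas with case distinctions either.

Let $\Gamma$ be the graph with vertex set $\mathcal F$ in which distinct clusters $S,R$ are adjacent if $S\cup R\in\mathcal F$. A graph is *chordal* if it has no induced cycle of length four or more.

**THEOREM 3.1** *Let $\mathcal F$ be a family of non-empty subsets of $L$ containing all singletons. Then $\mathcal F$ has a closed form if and only if the following conditions hold.*

- **(C1)** *The union of any two intersecting clusters is a cluster.*
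- **(C2)** *Every cluster with more than one element is the disjoint union of two clusters.*
- **(C3)** *The graph $\Gamma$ is chordal.*

The first two conditions can be checked by inspecting pairs of clusters, and chordality can be tested in polynomial time. Families satisfying (C1) are known in combinatorics as building sets. We prove sufficiency in Sections 3.1 and 3.2, and necessity in Section 3.3.

### 3.1 Computing the likelihood of a network

Assume (C1). The maximal clusters contained in a set $A$ are then disjoint and cover $A$. We call them the *blocks* of $A$, and denote the family of blocks by $b(A)$. The following factorization is a discrete counterpart of a property of Poisson cluster processes (Baddeley *et al.*, 1996).

**PROPOSITION 3.2** *Under (C1), the model $M^+_{\mathcal F}$ consists of the distributions*

$$P(A)=\frac1{\Xi(w)}\prod_{S\in b(A)}w_S,\qquad w\in(0,\infty)^{\mathcal F}, \tag{3.1}$$

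*where $\Xi(w)$ is the normalizing constant. The parameters $p$ and $w$ are smooth rational functions of each other.*

*Proof.* Every cluster contained in $A$ lies in exactly one block. Hence the sum in (2.2) factorizes over the blocks, which gives (3.1) with $w_S=W(S)$.

Conversely, let a positive vector $w$ be given. By (2.2), $W(S)$ is the sum of $y_S\prod_{R\subsetneq S}(1+y_R)$ and a polynomial in the $y_R$ with $R\subsetneq S$, where $R$ ranges over clusters. We solve $W(S)=w_S$ for $y_S$ in order of increasing size. Suppose that $1+y_R>0$ for all smaller clusters. Then the equation has a unique solution. For this solution, the factorization gives $W(B)>0$ for every $B\subseteq S$, so that
$$\prod_{R\subseteq S}(1+y_R)=\sum_{B\subseteq S}W(B)>0.$$
Thus $1+y_S>0$, and the induction continues with $p_S=1/(1+y_S)$. $\square$

Let $n_S$ be the number of tumours for which $S$ is a block of $Z$. Then

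$$\ell_u=\sum_{S\in\mathcal F}n_S\log w_S-N\log\Xi(w). \tag{3.2}$$

So the counts $n_S$ are sufficient, and the log-likelihood is concave in $\log w$.

We next describe the set $\Delta=\{b(A):A\subseteq L\}$. A family $\sigma$ of clusters belongs to $\Delta$ exactly when its members are disjoint and no union of two or more of them is a cluster. These properties are necessary because blocks are maximal. Conversely, suppose that they hold, and let $T\subseteq\bigcup\sigma$ be a cluster. By (C1), the union of the members of $\sigma$ that meet $T$ is a cluster. There is therefore only one such member, and $\sigma=b(\bigcup\sigma)$. In particular, $\Delta$ is closed under taking subfamilies; it is a simplicial complex on $\mathcal F$.

If (C2) also holds, then

$$\Delta\ \text{is the set of independent sets of}\ \Gamma. \tag{3.3}$$

This is a known property of building sets (Postnikov *et al.*, 2008), and the argument is short. Members of $\Delta$ are clearly independent. Let $\sigma$ be independent, so that its members are disjoint by (C1). If $\sigma\notin\Delta$, choose a smallest cluster $T\subseteq\bigcup\sigma$ that meets more than one member of $\sigma$. By (C2), $T$ splits into two clusters, each meeting only one member. Hence $T$ meets exactly two members $S,R$. Now (C1) gives $S\cup R=S\cup T\cup R\in\mathcal F$, a contradiction.

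### 3.2 Maximizing the likelihood for a fixed network

Assume (C1)–(C3). The vertices of a chordal graph can be ordered so that the earlier neighbours of each vertex are pairwise adjacent, and this property characterizes chordal graphs (Fulkerson and Gross, 1965). Fix such an order on $\mathcal F$. Let $\mathrm{pa}(S)$ be the set of earlier neighbours of $S$, and put

$$N_S=N-\sum_{R\in\mathrm{pa}(S)}n_R.$$

A tumour has at most one block in $\mathrm{pa}(S)$. Thus $N_S$ is the number of tumours with no such block.

**PROPOSITION 3.3** *Assume (C1)–(C3), and suppose that $0<n_S<N_S$ for all $S$. The likelihood has a unique maximum over $M^+_{\mathcal F}$, given by*

$$\hat w_S=\frac{n_S}{N_S-n_S}\prod_{R:\ S\in\mathrm{pa}(R)}\frac{N_R}{N_R-n_R}. \tag{3.4}$$

*The corresponding parameters $\hat p_S$ are obtained from the counts with $O(|\mathcal F|^3)$ arithmetic operations. If none exceeds one, they maximize the likelihood over $[0,1]^{\mathcal F}$.*

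*Proof.* Given $\theta\in(0,1)^{\mathcal F}$, visit the clusters in order. If no member of $\mathrm{pa}(S)$ has been selected, select $S$ with probability $\theta_S$; otherwise skip it. The result is an independent set of $\Gamma$. Each skipped cluster has exactly one selected earlier neighbour. Therefore an independent set $\sigma$ is obtained with probability

$$\prod_{R\in\mathcal F}(1-\theta_R)\prod_{S\in\sigma}w_S,
\qquad
w_S=\frac{\theta_S}{1-\theta_S}\prod_{R:\ S\in\mathrm{pa}(R)}\frac1{1-\theta_R}. \tag{3.5}$$

Solving for $\theta$ in reverse order shows that $\theta\mapsto w$ is a bijection onto $(0,\infty)^{\mathcal F}$. By (3.1) and (3.3), we have reparametrized $M^+_{\mathcal F}$. The likelihood is now
$$\prod_{S\in\mathcal F}\theta_S^{\,n_S}(1-\theta_S)^{N_S-n_S},$$
which has its unique maximum at $\hat\theta_S=n_S/N_S$. This gives (3.4).

To recover $\hat p$ from (2.3), we need the sum $\sum_{B\subseteq S}W(B)$ for each cluster $S$. This is the normalizing constant for the subgraph of $\Gamma$ induced by the clusters contained in $S$. The inherited order has the same property on this subgraph. Solving (3.5) there for new values $\theta'$ gives the constant as $\prod_R(1-\theta'_R)^{-1}$, using $O(|\mathcal F|^2)$ operations. The last assertion follows because every distribution with $p\in[0,1]^{\mathcal F}$ is a limit of distributions in $M_{\mathcal F}$. $\square$

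If $u/N$ equals a distribution in $M_{\mathcal F}$ with parameter $p$, the proposition applies and gives $\hat p=p$. By continuity, $\hat p\in(0,1)^{\mathcal F}$ for all nearby values of $u/N$. This proves sufficiency in Theorem 3.1. It also shows that, for data generated from $M_{\mathcal F}$, the formula gives an admissible estimate with probability tending to one.

### 3.3 Networks without a closed form

We call a parametric family *ambiguous* if, for some complex data vector, its likelihood equations have two distinct complex solutions with non-singular Hessians. The precise setting is given in the Appendix, where we prove three facts. An ambiguous family has no rational estimator (Proposition A.1). Ambiguity passes from certain boundary families to the full family (Proposition A.2). Four specific kinds of family are ambiguous (Proposition A.3).

We apply the first two facts to arbitrary families of distinct non-empty sets, which need not contain the singletons. The possible values of $Z$ are then the unions of members. Proposition A.2 shows that such a family is ambiguous if an ambiguous family can be obtained from it by the following operations.

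- *Deletion.* Remove a set $S$ that is not a union of other members. This corresponds to $p_S=1$.
- *Contraction.* Remove $S$ and replace every other member $R$ by $R\setminus S$, provided that the resulting sets are distinct and non-empty. This corresponds to $p_S=0$.

Call a subfamily $\mathcal G\subseteq\mathcal F$ *closed* if every member of $\mathcal F$ that is a union of members of $\mathcal G$ belongs to $\mathcal G$. Any closed subfamily can be reached by deleting the members of $\mathcal F\setminus\mathcal G$ in order of increasing size. Indeed, when a set is to be deleted, all its remaining proper subsets belong to $\mathcal G$.

*Case 1: (C1) fails.* Among the sets outside $\mathcal F$ that are unions of two intersecting clusters, choose a minimal one, $U=S\cup R$. We may take $S$ and $R$ to be maximal among the clusters contained in $U$. The sets
$$A=S\setminus R,\qquad B=S\cap R,\qquad C=R\setminus S$$
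are non-empty.

If $A\cup C\in\mathcal F$, then $\{A\cup B,\ B\cup C,\ A\cup C\}$ is closed, since any two of its members have union $U$. This subfamily is ambiguous by Proposition A.3(b).

Suppose now that $A\cup C\notin\mathcal F$. We first show that no cluster $T\subseteq A\cup C$ meets both $A$ and $C$. For such a cluster, $S\cup T$ would be a union of intersecting clusters that is strictly larger than $S$. It is not a cluster, by maximality of $S$, and so equals $U$, by minimality of $U$. Hence $T\supseteq C$. By symmetry $T\supseteq A$, contradicting $A\cup C\notin\mathcal F$.

Let $A_1,\dots,A_k$ be the maximal clusters contained in $A$. They cover $A$ because singletons are clusters, and they are disjoint by minimality of $U$. Define $C_1,\dots,C_l$ in the same way, and put
$$\mathcal G=\{S,R,A_1,\dots,A_k,C_1,\dots,C_l\}.$$
Consider a cluster that is a union of members of $\mathcal G$. If the union involves $S$ or $R$, the cluster equals that set by maximality. Otherwise, by the preceding paragraph, it lies within $A$ or within $C$, and then equals some $A_i$ or $C_j$. Thus $\mathcal G$ is closed.

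Contracting $A_2,\dots,A_k,C_2,\dots,C_l$ in $\mathcal G$ leaves $\{A_1,\ C_1,\ A_1\cup B,\ B\cup C_1\}$. This family is ambiguous by Proposition A.3(a). In both situations, $\mathcal F$ has no closed form.

In the remaining cases (C1) holds, and a closed form for $p$ would give a rational solution of the likelihood equations in $w$. By Proposition A.2, we may set the weights $w_S$ to zero one at a time. It is therefore enough to find a set of clusters on which $\Delta$ induces an ambiguous complex.

*Case 2: (C1) holds and (C2) fails.* Let $U$ be a cluster violating (C2). Partition $U$ into the smallest possible number $k$ of clusters other than $U$. Then $k\ge3$, and no union of between $2$ and $k-1$ parts is a cluster. The complex induced on the parts consists of all their proper subfamilies, and Proposition A.3(c) applies.

*Case 3: (C1) and (C2) hold and (C3) fails.* By (3.3), the complex induced on a chordless cycle of $\Gamma$ of length at least four consists of the independent sets of that cycle. Proposition A.3(d) applies.

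This completes the proof of Theorem 3.1. $\square$

### 3.4 Exponential families and false negatives

We now drop the assumption that the data arise from a network. By an *exponential family* we mean a set
$$E=\{P>0:\ \log P\in f_0+V\}$$
of distributions on the subsets of $L$, where $V$ is a linear space of functions containing the constants. We say that $E$ *absorbs false negatives* if it is closed under the errors of Section 2, for every aberration and every rate $0\le\varepsilon<1$.

**THEOREM 3.4** *An exponential family absorbs false negatives if and only if it equals $M^+_{\mathcal F}$ for a network satisfying (C1). Such a family has a rational maximum likelihood estimator if and only if (C2) and (C3) also hold.*

*Proof.* Let $z_S(A)$ be the indicator of $S\subseteq A$, and write $z_i=z_{\{i\}}$. The $z_S$ form a basis of the functions on subsets of $L$. Under (C1), we have for $S\in\mathcal F$
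$$z_S(A)=\sum_{R\in\mathcal F,\ R\supseteq S}\mathbf 1\{R\in b(A)\}.$$
This system is triangular. By Proposition 3.2, $M^+_{\mathcal F}$ is therefore the exponential family with $f_0=0$ and
$$V=\operatorname{span}\{1,\ z_S:S\in\mathcal F\}. \tag{3.6}$$
We saw in Section 2 that it absorbs false negatives.

Conversely, let $E$ absorb false negatives. An error of rate $\varepsilon$ at $i$ changes $P\in E$ into
$$P_\varepsilon(A)=\begin{cases}P(A)+\varepsilon P(A\setminus\{i\}),& i\in A,\\ (1-\varepsilon)P(A),& i\notin A.\end{cases}$$
The derivative of $\log P_\varepsilon$ at zero belongs to $V$. Adding the constant one, we find that $V$ contains the function

$$A\mapsto z_i(A)\left(1+\frac{P(A\setminus\{i\})}{P(A)}\right). \tag{3.7}$$

Applying this with $P_\varepsilon$ in place of $P$, and letting $\varepsilon\to1$, gives $z_i\in V$.

We may consequently multiply the probabilities of all sets containing $i$ by $\delta>0$ and renormalize, without leaving $E$. Do so, apply an error of rate $1/2$ at $i$, and let $\delta\to0$. The limit is proportional to $A\mapsto P(A\setminus\{i\})$. It is strictly positive and hence belongs to $E$. Repeating this for each $i$ shows that $E$ contains the uniform distribution, so that we can take $f_0=0$.

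Define $(\pi_if)(A)=f(A)-f(A\setminus\{i\})$. The operator $\pi_i$ fixes $z_S$ if $i\in S$ and annihilates it otherwise. Since $1,z_i\in V$, expression (3.7) shows that $\exp(-\pi_if)\in V$ for every $f\in V$. Replace $f$ by $sf+tg$ and differentiate at $s=t=0$. This gives
$$\pi_if\in V,\qquad(\pi_if)(\pi_ig)\in V\qquad(f,g\in V).$$

The operator $\prod_{i\in S}\pi_i\prod_{i\notin S}(1-\pi_i)$ extracts the $z_S$ term of a function. By the first inclusion, $V$ therefore has the form (3.6) for some family $\mathcal F$, which contains the singletons. If $S,R\in\mathcal F$ have a common element $i$, the second inclusion gives $z_{S\cup R}=z_Sz_R\in V$. This is (C1).

The last assertion follows from Proposition 3.3 and from Cases 2 and 3 of Section 3.3, which concern the extended model in the parameters $w$. $\square$

## 4. RESULTS FOR PARTICULAR MODELS

*Trees.* In a tree, intersecting clusters are nested, so (C1) holds. Two clusters are adjacent in $\Gamma$ if they are nested or are the only two children of a hidden event. Order the clusters by decreasing size. The earlier neighbours of a cluster are then its ancestors and at most one sibling, which gives (C3). Thus a tree has a closed form exactly when every hidden event has two children, after nodes with equal clusters have been merged.

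For the later of two siblings, the ratio $n_S/N_S$ is the conditional relative frequency in Proposition A.1 of von Heydebreck *et al.* (2004). Moreover, repeated use of (C2) shows that every network with a closed form and with $L\in\mathcal F$ contains a binary tree. Binary trees are therefore the smallest such networks.

*Two converging pathways.* Suppose that one hidden event precedes aberrations 1 and 2, another precedes 2 and 3, and both follow a common initiating event. In abbreviated notation,
$$\mathcal F=\{1,2,3,12,23,123\}.$$
The only non-adjacent pair in $\Gamma$ is $1,3$, and all three conditions hold. The fitted distribution reproduces the observed frequencies of the profiles lacking aberration 2. Among the other tumours, it fits independence of aberrations 1 and 3. If the initiating event is omitted, (C1) fails and the closed form is lost, although the model has become smaller.

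This example belongs to a large class.

**COROLLARY 4.1** *Let $G$ be a graph on $L$, and let $\mathcal F$ consist of the non-empty sets inducing connected subgraphs. Then $\mathcal F$ has a closed form if and only if $G$ is chordal.*

*Proof.* Condition (C1) is clear, and (C2) follows by removing a leaf of a spanning tree. The singletons induce a copy of $G$ in $\Gamma$, so chordality of $G$ is necessary.

For the converse, we use the theorem of Gavril (1974) that the chordal graphs are exactly the intersection graphs of subtrees of a tree. Represent $G$ in this way, and assign to each connected set the union of the subtrees of its vertices. This union is again a subtree. Two of these subtrees meet exactly when the union of the corresponding sets is connected. Hence $\Gamma$ is chordal. $\square$

When $G$ is a path, the clusters are the $n(n+1)/2$ segments of a linear order, such as the order of loci along a chromosome. For a suitable order, this network contains any given binary tree together with an additional hidden event shared by any two disjoint subtrees.

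*Models with observed precursors.* In a conjunctive Bayesian network, the aberrations are partially ordered and each requires all its predecessors. The branching trees of Desper *et al.* (1999) are a special case. Without errors, all these models have a rational estimator (Beerenwinkel *et al.*, 2007).

**COROLLARY 4.2** *Suppose that each aberration in a conjunctive Bayesian network is subject to independent false negatives with its own unknown rate. The resulting model has a closed form if and only if the partial order is a disjoint union of chains.*

*Proof.* The true events are now hidden. The clusters are the singletons and the sets $U_i=\{j:j\ge i\}$. Every cluster has a least element, so (C1) forces any two elements with a common upper bound to be comparable. Thus each element has at most one immediate predecessor.

If $U_i$ is split into two clusters, the part containing $i$ must be $\{i\}$. By (C2), $U_i\setminus\{i\}$ is therefore empty or has a least element. Thus each element has at most one immediate successor. Conversely, the clusters of a chain form a binary tree. $\square$

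### 4.1 Validation

The fit of a tree was assessed by von Heydebreck *et al.* (2004) through simulation from the estimated model. For every network satisfying (C1)–(C3), this can be replaced by a test whose level is controlled at any sample size.

By (3.2), all ordered samples with given counts $(n_S)$ have the same probability. Their conditional distribution is therefore uniform, whatever the parameters. To sample from it, visit the clusters in the order of Section 3.2. Assign $S$ as a block to $n_S$ tumours, chosen uniformly from those with no block in $\mathrm{pa}(S)$. There are always exactly $N_S$ eligible tumours. Each sample with the required counts arises from exactly one sequence of choices, and so has probability
$$\prod_{S\in\mathcal F}\binom{N_S}{n_S}^{-1}.$$

Now take any measure of deviation, for instance one based on pairs and triplets of aberrations, and generate $m$ independent samples in this way. Suppose that $r$ of them deviate at least as much as the observed data. Under the model, the $m+1$ samples are exchangeable, so $(r+1)/(m+1)$ is a valid $p$-value (see Besag and Clifford, 1989).

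## 5. DISCUSSION

Theorem 3.1 separates three reasons for the tractability of binary oncogenetic trees. Condition (C1) turns the model with hidden events into an exponential family with one sufficient count per parameter. Condition (C2) makes the restrictions on blocks pairwise. Condition (C3) then allows the likelihood to be written as a product of binomial terms. None of the conditions requires pathways to remain separate, and the failure of any one of them excludes a rational estimator. Condition (C1) can be costly, since long chains of overlapping clusters force many further hidden events.

We have modelled convergence as the joint requirement of several precursors. Exchanging presence and absence gives the same theorems for models in which each independent hidden event causes a set of aberrations, and each aberration can also arise on its own. Networks mixing the two mechanisms are covered only when their models are exponential families, through Theorem 3.4. We have also not classified networks in which some observed aberration is a strictly necessary precursor of another, because these lack some of the singleton clusters.

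The closed form solves the constrained problem only when the estimates do not exceed one. Otherwise, there can be several local maxima on the boundary. For example, let $\mathcal F$ contain all non-empty subsets of $\{1,2,3\}$, and observe three tumours with $Z=12$, $13$ and $23$. Consider the point at which the three pairs fail with probability $1/3$ and all other trials succeed, and the point at which the three singletons fail with probability $2/3$ and all other trials succeed. Each is the strict maximum on its face of the parameter cube. The derivatives of $\ell_u$ in the remaining failure probabilities are $-1$ or $-3$ at the first point, and $-3/4$ or $-3$ at the second. Both points are therefore strict local maxima.

Finally, our results concern a fixed network. They make it inexpensive to evaluate and test many alternatives to a tree, but do not provide a method for searching among them.

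## APPENDIX A

A *regular family* consists of rational functions $P_z(\theta)$ of $\theta\in\mathbb C^d$, indexed by a finite set $\Omega$, with real coefficients and sum one. Let $D$ be the set on which they are all defined and non-zero. We require that they are all positive at some real point, and that the gradients $\nabla\log P_z$ span $\mathbb C^d$ at every point of $D$.

For $u\in\mathbb C^\Omega$, a *critical point* is a point $\theta\in D$ with $\sum_zu_z\nabla\log P_z(\theta)=0$. It is *simple* if the Hessian of $\sum_zu_z\log P_z$ is non-singular there. The family is *ambiguous* if some $u$ has two distinct simple critical points.

We use two kinds of regular family. The first is given by (2.1) for any family of distinct non-empty sets, with $\Omega$ the set of their unions, including $\emptyset$. The second is given by $P_\sigma=\prod_{v\in\sigma}w_v/\Xi(w)$, where $\sigma$ ranges over the faces of a simplicial complex. In both cases the gradient condition holds because the parameters can be recovered holomorphically from the probabilities, by (2.3) or by $w_v=P_{\{v\}}/P_\emptyset$.

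Let $\mathcal N$ be the set of pairs $(\theta,u)$ for which $\theta$ is critical for $u$. This is the likelihood correspondence (Huh and Sturmfels, 2014). It is a vector bundle of rank $|\Omega|-d$ over the connected set $D$, and hence a connected complex manifold of dimension $|\Omega|$. The first proposition is a standard consequence.

**PROPOSITION A.1** *Suppose that a regular family is ambiguous.*

*(a) If $g$ is holomorphic on $\mathcal N$ and not identically zero, then some $u$ has two distinct simple critical points at both of which $g\ne0$.*

*(b) No rational map $\Psi$ gives a critical point $\Psi(u)$ for a Zariski dense set of $u$.*

*Proof.* By the implicit function theorem, two simple critical points continue to distinct holomorphic branches over a small ball of data vectors. Each branch is open in $\mathcal N$. Since $\mathcal N$ is connected, $g$ vanishes identically on neither branch. The product of its values on the two branches is thus non-zero somewhere in the ball, proving (a).

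Suppose that $\Psi$ is as in (b). Then $\Psi(u)$ is critical for all $u$ outside an algebraic hypersurface. Its graph there is a submanifold of $\mathcal N$ of full dimension, and so is open. Write $\Psi=H/h$, with $H$ a vector of polynomials and $h$ a non-zero polynomial. The function $h(u)\theta-H(u)$ vanishes on the graph, and hence on all of $\mathcal N$. Applying (a) with $g=h(u)$ gives two distinct points that both equal $\Psi(u)$, a contradiction. $\square$

The next argument continues critical points from data with zero entries, an idea used by Gross and Rodriguez (2014). For log-linear models, a corresponding restriction principle is used by Coons and Sullivant (2021).

**PROPOSITION A.2** *Consider a regular family with $\theta=(\theta',x)$ and a partition $\Omega=\Omega'\cup\Omega''$, where $\Omega''\ne\emptyset$ and $P_z=xQ_z$ for $z\in\Omega''$. Suppose that:*

*(i) the functions $P_z(\theta',0)$, $z\in\Omega'$, form a regular family, with domain $D'$;*

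*(ii) all $P_z$ and $Q_z$ are holomorphic at $(\theta',0)$ for every $\theta'\in D'$;*

*(iii) all $Q_z(\theta',0)$ are positive at some point of $D'$.*

*If the family in (i) is ambiguous, then so is the full family.*

*Proof.* For $u\in\mathbb C^{\Omega'}$, put $\ell=\sum_{z\in\Omega'}u_z\log P_z$ and $g(\theta',u)=\partial_x\ell(\theta',0)$. Take $\theta'$ as in (iii), and $u_z=P_z(\theta',0)$. Then $\theta'$ is critical for the smaller family, and
$$g=\sum_{z\in\Omega'}\partial_xP_z(\theta',0)=-\sum_{z\in\Omega''}Q_z(\theta',0)\ne0.$$
By Proposition A.1(a), there is therefore a vector $u$ with two simple critical points $\theta'_1,\theta'_2$ at which $g$ and all $Q_z$ are non-zero.

Extend this $u$ by giving weight $\varepsilon$ to one element $z_0\in\Omega''$ and weight zero to the others. With $x=\varepsilon s$, the likelihood equations become

$$\nabla_{\theta'}\ell+\varepsilon\nabla_{\theta'}\log Q_{z_0}=0,\qquad
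s\,\partial_x\ell+1+\varepsilon s\,\partial_x\log Q_{z_0}=0. \tag{A.1}$$

At $\varepsilon=0$, these have the solutions $(\theta'_j,-1/g(\theta'_j,u))$ for $j=1,2$. The Jacobian with respect to $(\theta',s)$ is block triangular. Its diagonal blocks are the Hessian of the smaller family and the number $g$, so it is non-singular.

Both solutions therefore persist for small $\varepsilon\ne0$. They are distinct, and no $P_z$ vanishes at them. They are simple critical points, because (A.1) differs from the likelihood equations only by non-zero rescalings. $\square$

For a deletion, take $x=1-p_S$ and let $\Omega''$ consist of the unions that cannot be formed without $S$. This set contains $S$. For a contraction, take $x=p_S$ and let $\Omega''$ consist of the unions not containing $S$. This set contains $\emptyset$, and the remaining outcomes are relabelled by $Z\mapsto Z\setminus S$. To remove a vertex $v$ from a complex, take $x=w_v$ and let $\Omega''$ consist of the faces containing $v$. In each case (i) holds by construction. Condition (ii) holds because the functions are polynomials, or polynomials divided by $\Xi$. Condition (iii) holds when the remaining $p_R$ lie in $(0,1)$, or the remaining weights are positive.

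**PROPOSITION A.3** *Let $A,B,C$ be disjoint non-empty sets. The following define ambiguous families:*

*(a) the sets $A,\ C,\ A\cup B,\ B\cup C$;*

*(b) the sets $A\cup B,\ B\cup C,\ A\cup C$;*

*(c) the complex of all proper subsets of a set with $k\ge3$ elements;*

*(d) the complex of independent sets of a cycle of length $k\ge4$.*

*Proof.* For (a), introduce the coordinates
$$\alpha=p_Ap_{A\cup B},\quad a=\frac{p_{A\cup B}-\alpha}{1-\alpha},\quad
\gamma=p_Cp_{B\cup C},\quad c=\frac{p_{B\cup C}-\gamma}{1-\gamma}.$$
The seven outcomes have the following probabilities.

| $Z$ | Probability |
|---|---|
| $\emptyset$ | $\alpha\gamma$ |
| $A$ | $(1-\alpha)\gamma a$ |
| $A\cup B$ | $(1-\alpha)\gamma(1-a)$ |
| $C$ | $\alpha(1-\gamma)c$ |
| $B\cup C$ | $\alpha(1-\gamma)(1-c)$ |
| $A\cup C$ | $(1-\alpha)(1-\gamma)ac$ |
| $A\cup B\cup C$ | $(1-\alpha)(1-\gamma)(1-ac)$ |

If each outcome is observed once, the likelihood is
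$$\alpha^3(1-\alpha)^4\,\gamma^3(1-\gamma)^4\,a^2(1-a)\,c^2(1-c)\,(1-ac).$$
It has critical points with $\alpha=\gamma=3/7$ and $a=c$, where $4a^2+a-2=0$. The two solutions are $a=(-1\pm\sqrt{33})/8$. At both, the change of coordinates is locally invertible, since $p_{A\cup B}=p_{B\cup C}=(3+4a)/7\ne0$.

The Hessian of the log-likelihood is block diagonal, with non-zero entries for $\alpha$ and $\gamma$. The block for $(a,c)$ has eigenvalues
$$-\frac2{a^2}-\frac1{(1-a)^2}-\frac{a^2\pm1}{(1-a^2)^2}.$$
Both are negative at the solution in $(0,1)$. By conjugation in $\mathbb Q(\sqrt{33})$, both are non-zero at the other solution. This proves (a).

In (b)–(d), a group of symmetries acts transitively on the parameters. Take $u$ invariant under this group. A point with all coordinates equal is then critical if the derivative along this diagonal vanishes. At every diagonal point of $D$, this is one non-trivial linear condition on invariant $u$, by the gradient condition. The resulting pairs thus form a connected manifold.

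On this manifold the determinant of the full Hessian is not identically zero. Indeed, at a real point with positive probabilities and $u_z=P_z$, the Hessian is the negative of the Fisher information matrix, which is positive definite. By the argument of Proposition A.1(a), it therefore suffices to find invariant data for which the derivative along the diagonal has two simple zeros in $D$.

In (b), let $y$ be the common odds of failure. Give weight $u_0$ to $\emptyset$, weight $u_1$ to each of the three sets, and weight $u_2$ to their union. The derivative is
$$\frac{3u_1+2u_2}{y}+\frac{u_2}{y+3}-\frac{3(u_0+3u_1+u_2)}{y+1}.$$
Its three numerators can be chosen freely. In particular, it can be made equal to $(y-1)(y-2)/\{y(y+1)(y+3)\}$.

In (c) and (d), write $\Xi_0(x)=\Xi(x,\dots,x)$. Give weight $t/k$ to each vertex and weight $1-t$ to the empty face. The equation on the diagonal is
$$\frac{x\,\Xi_0'(x)}{\Xi_0(x)}=t.$$
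If $\Xi_0$ has two distinct roots, the left side is a rational function of degree at least two. For all but finitely many $t$, the equation then has at least two simple solutions in $D$.

In (c), $\Xi_0(x)=(1+x)^k-x^k$. Its roots are the $k-1$ distinct numbers $1/(\zeta-1)$ with $\zeta^k=1$ and $\zeta\ne1$. In (d), $\Xi_0$ has degree $r=\lfloor k/2\rfloor$ and begins
$$1+kx+\tfrac12k(k-3)x^2.$$
If it had only one distinct root, it would equal $(1+kx/r)^r$. Comparing the quadratic terms would give $r=k/3$, which is false for $k\ge4$. $\square$
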